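# Decorrelation by the Relevance Vector Machine: An Exact Threshold and Finite-Noise Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive beamformers cancel sources that are correlated with one another. Wipf and Nagarajan showed that the relevance vector machine (RVM) removes these correlations from the covariance estimate, at the global minimum of its cost and in the noiseless limit. We determine exactly when the same is true of every stationary point. Let $\tau=\frac12\sum_i(1+\sqrt{v_i})$, where the $v_i$ are the variance inflation factors of the sources. At low noise, all stationary points decorrelate, for all full-spark dictionaries and all source powers, if and only if $\tau$ is less than the number of sensors. The positive half is an explicit finite-noise bound. For uniform linear arrays the threshold is optimal within a factor of three. For arbitrary correlations, we also find the sharp rate at which the global minimum approaches the ideal covariance in relative error.

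## 1. Introduction

Many array processing tasks amount to locating a few active sources on a grid of candidates. Suppose that $d_y$ sensors record $n$ snapshots

$$Y=\Phi X+E. \tag{1}$$

The dictionary $\Phi\in\mathbb C^{d_y\times d_x}$, with $d_x>d_y$, has unit-norm columns $\phi_j$, and $E$ is noise. The nonzero rows $X_j$ of $X$ form an unknown set $A$ of size $d_s$.

The minimum variance adaptive beamformer (MVAB) performs poorly when these rows are correlated. Wipf and Nagarajan (2007) proposed supplying it with a covariance fitted by the RVM. Their Theorem 1 states that, as the noise vanishes, the global minimum of the RVM cost gives the covariance that uncorrelated sources of the same powers would have produced.

Two questions remain. First, the cost is nonconvex, so an algorithm may stop at some other stationary point. Their analysis excludes bad local minima only for exactly orthogonal sources. Second, a beamformer inverts the covariance, so convergence to a singular limit says little about its filters at positive noise.

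This paper answers both questions for the unmodified RVM. Section 2 introduces the relevant measure of correlation, and Section 3 recalls the RVM. Section 4 gives the exact threshold and the finite-noise rates. Section 5 treats direction-of-arrival estimation, and Section 6 discusses related work.

## 2. Signal Cancellation in the Adaptive Beamformer

Divide $Y,X,E$ by $\sqrt n$, so that the sample covariances of the data and the active sources are $S_y=YY^H$ and $C=X_AX_A^H$. Let $\sigma=\|E\|$, where unmarked matrix norms are spectral. The true powers are $\gamma_j^*=\|X_j\|^2$, and the ideal decorrelated covariance is

$$S_{y^*}=\Phi\,\mathrm{diag}(\gamma^*)\Phi^H+EE^H.$$

We call the noise *matched* to $\lambda$ if $XE^H=0$ and $EE^H=\lambda I$. This is the large-$n$ limit for independent white noise of variance $\lambda$.

The MVAB has gain factor $\nu_j=(\phi_j^HS_y^{-1}\phi_j)^{-1}$ and filter $\nu_jS_y^{-1}\phi_j$. For nonsingular $C$, define

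$$v_i=C_{ii}(C^{-1})_{ii}\ge1,\qquad \tau=\frac12\sum_{i\in A}\left(1+\sqrt{v_i}\right). \tag{2}$$

Set $\tau=\infty$ if $C$ is singular. The number $\tau$ depends only on the correlation coefficients, and equals $d_s$ for orthogonal sources.

With matched noise and linearly independent active columns, $\Phi_A^HS_y^{-1}\Phi_A\to C^{-1}$ as $\lambda\to0$. Hence $\nu_i\to C_{ii}/v_i$, which is the familiar signal cancellation (Sekihara et al., 2002). So $\sqrt{v_i}$ is the amplitude loss that the MVAB inflicts on source $i$.

## 3. The RVM Covariance Estimate

For $\lambda>0$ and $\Gamma=\mathrm{diag}(\gamma)$, the RVM minimizes

$$\mathcal L(\gamma)=\log|\Sigma|+\mathrm{tr}(S_y\Sigma^{-1}),\qquad \Sigma=\lambda I+\Phi\Gamma\Phi^H,$$

over $\gamma\ge0$. The cost is coercive, so a minimum exists. The source estimate is $\hat X=\Gamma\Phi^H\Sigma^{-1}Y$.

Put $G=\Phi^H\Sigma^{-1}\Phi$. A point is *stationary* if, for every $j$,

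$$\frac{\partial\mathcal L}{\partial\gamma_j}=G_{jj}-\|\phi_j^H\Sigma^{-1}Y\|^2\ge0,\quad\text{with equality if }\gamma_j>0. \tag{3}$$

Every local minimum is stationary. Let $h_j=\gamma_jG_{jj}\in[0,1)$ and $H=I-\lambda\Sigma^{-1}$. Multiplying (3) by $\gamma_j^2$, or multiplying by $\gamma_j$ and summing, gives

$$\|\hat X_j\|^2=\gamma_jh_j,\qquad \|H^{1/2}\Sigma^{-1/2}Y\|_F^2=\sum_jh_j=\mathrm{tr}\,H\le d_y. \tag{4}$$

## 4. Analysis

### 4.1. Preliminaries

The spark of $\Phi$ is the size of its smallest dependent set of columns. Fix an integer $s$ with $d_s<s<\mathrm{spark}(\Phi)$, and let

$$\kappa=\min_{|T|=s}\lambda_{\min}(\Phi_T^H\Phi_T)\in(0,1].$$

For $|T|\le s$, define

$$R=\Sigma-\Phi_T\Gamma_T\Phi_T^H,\quad r=\lambda+\sum_{j\notin T}\gamma_j,\quad V=(\Phi_T^HR^{-1}\Phi_T)^{-1},\quad W=V\Phi_T^HR^{-1}.$$

Then $\|R\|\le r$, $W\Phi_T=I$, and $W\Sigma=(\Gamma_T+V)\Phi_T^H$. Writing $G_T$ for the principal submatrix of $G$, we obtain

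$$V=WRW^H\preceq\frac r\kappa I,\qquad G_T=(\Gamma_T+V)^{-1},\qquad \Phi_T^H\Sigma^{-1}=G_TW. \tag{5}$$

The first lemma shows where $\tau$ comes from.

**Lemma 1.** *Let $C$ be nonsingular and $\gamma$ stationary. If $\|\Sigma^{-1/2}E\|\le\eta$, then*

$$\|\Sigma^{-1/2}\Phi X\|_F\le(1+\eta)\sqrt\tau.$$

*If $XE^H=0$, the factor $1+\eta$ can be dropped.*

*Proof:* Let $b=(1+\eta)^2$, or $b=1$ in the second case. By (3), for $i\in A$,

$$(G_ACG_A)_{ii}=\|\phi_i^H\Sigma^{-1}\Phi X\|^2\le bG_{ii}.$$

Thus $M=G_A/b$ satisfies $(MCM)_{ii}\le M_{ii}$. The vector $z_i=(M-\frac12C^{-1})e_i$ therefore obeys

$$z_i^HCz_i=(MCM)_{ii}-M_{ii}+\tfrac14(C^{-1})_{ii}\le\tfrac14(C^{-1})_{ii}.$$

By Cauchy–Schwarz, $|(CM)_{ii}-\frac12|=|e_i^HCz_i|\le\frac12\sqrt{v_i}$. Summing gives $\|\Sigma^{-1/2}\Phi X\|_F^2=b\,\mathrm{tr}(CM)\le b\tau$. ∎

We measure errors by

$$\mathrm{err}(\gamma)=\max\left\{\|\sqrt\gamma-\sqrt{\gamma^*}\|_2,\ \|\hat X-X\|_F\right\},$$

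and abbreviate $\xi=\sqrt\lambda\,\|\Sigma^{-1/2}Y\|_F$.

**Lemma 2.** *If $\gamma$ is stationary, $A\subseteq T$ and $|T|<s$, then*

$$\mathrm{err}(\gamma)\le\kappa^{-1/2}\left(\|E\|_F+\xi+2\sqrt{d_yr}\right).$$

*Proof:* Since $Y=\Phi\hat X+\lambda\Sigma^{-1}Y$,

$$\Phi_T(\hat X_T-X_T)=E-\lambda\Sigma^{-1}Y-\sum_{j\notin T}\phi_j\hat X_j.$$

The second term has Frobenius norm at most $\xi$. By (4), the third has Frobenius norm at most $\sum_{j\notin T}\sqrt{\gamma_jh_j}\le\sqrt{d_yr}$. Hence

$$\|\hat X_T-X_T\|_F\le\kappa^{-1/2}\left(\|E\|_F+\xi+\sqrt{d_yr}\right).$$

For $j\in T$, equations (4) and (5) give

$$0\le\gamma_j-\|\hat X_j\|^2=(\Gamma_T-\Gamma_TG_T\Gamma_T)_{jj}=(V-VG_TV)_{jj}\le r/\kappa.$$

Outside $T$, we have $\sum\|\hat X_j\|^2\le\sum\gamma_j\le r$. So both errors exceed $\|\hat X_T-X_T\|_F$ by at most $\sqrt{(|T|+1)r/\kappa}$, and $|T|+1\le d_y$. ∎

### 4.2. Properties of the Stationary Points

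**Theorem 1.** *Suppose $\tau<s<\mathrm{spark}(\Phi)$. Put*

$$g=1-\frac\tau s,\qquad \delta=\max(\sqrt\lambda,\sigma),\qquad \beta=\frac{12\,d_y\sqrt s}{g\,\kappa}\,\delta.$$

*Assume one of the following:*

- *(a) $s=d_y$, with arbitrary noise;*
- *(b) $\sigma\le g\sqrt\lambda/4$;*
- *(c) the noise is matched to $\lambda$.*

*If $\beta^2\le\min_{i\in A}C_{ii}/v_i$, then every stationary point satisfies $\mathrm{err}(\gamma)\le\beta$.*

*Proof:* Let $\eta=g/4$ and $t=\delta^2/\eta^2$. Then $\delta\le\sqrt t/4$ and $\beta^2=9d_y^2st/\kappa^2$.

*Step 1: the $s$-th largest eigenvalue of $\Sigma$ is below $t$.* Suppose not. Then $H$ has $s$ eigenvalues of size at least $1-\eta^2$.

In cases (a) and (b) we also have $\|\Sigma^{-1/2}E\|\le\eta$. Equation (4) and Lemma 1 yield

$$\sqrt{\mathrm{tr}\,H}\le(1+\eta)\sqrt\tau+\eta\sqrt{\mathrm{tr}\,H}.$$

Since $\mathrm{tr}\,H\ge s(1-\eta^2)$, this gives the contradiction

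$$\frac\tau s\ge\frac{(1-\eta)^3}{1+\eta}\ge(1-\eta)^4>1-4\eta=\frac\tau s.$$

In case (c), the same two results give $\mathrm{tr}\,H\le\tau+\mathrm{tr}[H(I-H)]$. Thus $\tau\ge\mathrm{tr}\,H^2\ge s(1-\eta^2)^2>\tau$, again a contradiction.

*Step 2: the sources lie near the leading eigenspace.* Let $P$ project onto eigenvectors for the $d_y-s+1$ smallest eigenvalues of $\Sigma$. Apply Lemma 1 with $\sigma/\sqrt\lambda$ in place of $\eta$ to get

$$\xi\le(\sqrt\lambda+\sigma)\sqrt\tau+\sqrt{d_y}\,\sigma\le\tfrac34\sqrt{d_yt}.$$

By Step 1, $P\Sigma=P\Sigma H+\lambda P\preceq tH+\lambda I$. Hence $\|PY\|_F^2\le d_yt+\xi^2$ by (4), and so $\|P\Phi X\|\le\frac32\sqrt{d_yt}$.

For $i\in A$, write $\phi_i=(\Phi X)X_A^HC^{-1}e_i$. Since $\|X_A^HC^{-1}e_i\|^2=(C^{-1})_{ii}\le\beta^{-2}$, we get

$$\|P\phi_i\|^2\le\frac{9d_yt}{4\beta^2}<\frac\kappa s.$$

*Step 3: few columns lie that close.* Let $T=\{j:\|P\phi_j\|^2<\kappa/s\}$, which contains $A$. For any set $J$ of $s$ columns, the range of $\Phi_J$ meets the range of $P$ nontrivially. Therefore $\|P\Phi_J\|_F^2\ge\kappa$, which forces $|T|<s$. Moreover,

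$$r\le\frac s\kappa\,\mathrm{tr}(P\Sigma)\le\frac{sd_yt}\kappa.$$

As $\|E\|_F+\xi\le\sqrt{d_yt}$, Lemma 2 gives $\mathrm{err}(\gamma)\le3d_y\sqrt{st}/\kappa=\beta$. ∎

The condition on $\tau$ cannot be weakened for any correlation pattern.

**Theorem 2.** *Let $d_s<d_y$, and prescribe any correlation coefficients with $\tau\ge d_y$. There are source powers and a dictionary of spark $d_y+1$ such that, for $E=0$ and all small $\lambda$, some stationary point has $\gamma_i=0$ at every true source.*

*If $\tau>d_y$, one can take $d_x=d_y+d_s$. The point is then a strict local minimum, and it persists for all sufficiently small $\sigma$.*

The proof is in Appendix A. Together, the two theorems show that $\tau<d_y$ is necessary and sufficient for all stationary points to decorrelate at low noise, over all full-spark dictionaries and source powers.

The guarantee also holds when the noise variance is learned.

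**Corollary 1.** *Let $\tau<s=d_y<\mathrm{spark}(\Phi)$. If $\gamma$ is stationary and $\partial\mathcal L/\partial\lambda=0$ at some $\lambda>0$, then $\delta\le4\sigma/g$ in Theorem 1.*

*Proof:* We have $0=\lambda\,\partial_\lambda\mathcal L+\sum_j\gamma_j\partial_j\mathcal L=d_y-\mathrm{tr}(S_y\Sigma^{-1})$. With $\eta=\sigma/\sqrt\lambda$, Lemma 1 gives $\sqrt{d_y}\le(1+\eta)\sqrt\tau+\eta\sqrt{d_y}$. Thus

$$\eta\ge\frac{\sqrt{d_y}-\sqrt\tau}{\sqrt{d_y}+\sqrt\tau}\ge\frac g4.\qquad∎$$

### 4.3. Accuracy of the Covariance and the Gain Factor

We now allow arbitrary correlations, including singular $C$. Call the sources *identifiable* if $A$ is the only set of at most $d_s$ columns whose span contains the range of $\Phi X$. This holds when $2d_s<\mathrm{spark}(\Phi)-1+\mathrm{rank}\,X$ (Davies & Eldar, 2012). In particular, it holds for nonsingular $C$ with $d_s<\mathrm{spark}(\Phi)-1$.

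The original theorem also needs this hypothesis, although it is not stated there. Four generic columns in $\mathbb C^3$ satisfy a relation $x_1\phi_1+x_2\phi_2=x_3\phi_3+x_4\phi_4$, so a single $S_y$ can correspond to two different matrices $S_{y^*}$.

**Theorem 3.** *Let the sources be identifiable, with $d_s<\mathrm{spark}(\Phi)-1$ and $\sigma^2\le\lambda$. Let $\gamma$ be a global minimum. Under the hypotheses of Theorem 1, it may instead be any stationary point.*

*There are $K,\lambda_0>0$, depending only on $\Phi$, $A$ and $C$, such that for $\lambda\le\lambda_0$ we have $\mathrm{err}(\gamma)\le K\sqrt\lambda$ and the following.*

*(i) If $\sigma^2\le\lambda/2$, there is only one such $\gamma$, and its support is exactly $A$.*

*(ii) If the noise is matched, then $\sum_{j\notin A}\gamma_j\le K\lambda^2$ and*

$$(1-K\lambda)S_{y^*}\preceq\Sigma\preceq(1+K\lambda)S_{y^*}. \tag{6}$$

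*Moreover, for $i\in A$,*

$$\gamma_i=C_{ii}-2\lambda\,\mathrm{Re}\sum_{l\in A\setminus\{i\}}\left[(\Phi_A^H\Phi_A)^{-1}\right]_{il}\frac{C_{li}}{C_{ll}}+O(\lambda^2). \tag{7}$$

The proof is in Appendix B. Part (i) contains the original theorem as a limit. Equation (7) is the leading effect of correlation that survives at finite noise. Whenever its first-order term is nonzero, testing (6) against the $i$-th row of $\Phi_A^\dagger$ shows that the rate $\lambda$ is sharp.

Because (6) is a relative bound, it survives inversion.

**Corollary 2.** *In case (ii), the RVM gain factor $(\phi_j^H\Sigma^{-1}\phi_j)^{-1}$ is within a factor $1\pm K\lambda$ of the ideal gain $(\phi_j^HS_{y^*}^{-1}\phi_j)^{-1}$ at every location, active or not.*

By contrast, the MVAB gain at source $i$ remains too small by the factor $v_i$ as $\lambda\to0$.

## 5. Direction-of-Arrival Results

A uniform linear array with half-wavelength spacing has steering vectors

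$$a(z)=d_y^{-1/2}(1,z,\dots,z^{d_y-1})^T,\qquad |z|=1.$$

Every grid gives a full-spark dictionary. For ten sensors, the condition $\tau<10$ covers two sources with correlation up to $0.993$, or four equally correlated sources with correlation up to $0.952$.

Symmetry extends this to some perfectly coherent sources. Refer phases to the array center, and let $J$ reverse the sensors. Then $J\bar\phi_j=\phi_j$, so replacing $Y$ by $[Y,J\bar Y]/\sqrt2$ leaves the cost unchanged. This standard forward-backward average replaces $C$ by $\mathrm{Re}\,C$ and does not increase $\sigma$. For a coherent pair with phase difference $\psi$, it gives $\tau=1+1/|\sin\psi|$. The bound on $\gamma$ in Theorem 1 then applies at low noise, even with one snapshot, whenever $|\sin\psi|>1/(d_y-1)$.

One might expect this structure to remove the threshold altogether for well-separated sources. It does not.

**Theorem 4.** *For every $d_y\ge4$ and any three distinct points on the unit circle, there is a nonsingular $C$ with $\tau<3d_y$ that has the following property. On every sufficiently fine grid containing the three sources, and for all sufficiently small $\lambda$ and $\sigma$, the cost has a local minimum with $\Sigma\succeq cI$. Here $c>0$ does not depend on $\lambda$ or $\sigma$.*

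The proof is in Appendix C. Since $S_{y^*}$ tends to a matrix of rank three, this local minimum does not decorrelate.

## 6. Discussion

Noiseless results on the global minimum appear in Wipf and Rao (2007) and Zhang and Rao (2011). Guarantees with more sources than sensors, or with noise, are known for orthogonal or independent sources (Balkan et al., 2014; Khanna & Murthy, 2022; Zarucha et al., 2025). Pote and Rao (2020) study correlated sources through a Kullback–Leibler fit and analyze two sources at known locations. Theorem 3 treats any identifiable configuration with $d_s<\mathrm{spark}(\Phi)-1$ at unknown locations.

The closest work on stationary points is by Wipf et al. (2015) and Wang et al. (2015). Their noiseless sufficient condition, which we quote from memory and do not use, has the form $\chi<d_y/d_s$. Here $\chi$ is the smallest condition number of $C$ under diagonal rescaling. The Kantorovich inequality gives

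$$\tau\le d_s\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}\le d_s\sqrt\chi.$$

So Theorem 1 covers every $\chi<(d_y/d_s)^2$, and it also allows noise. In the two ten-sensor examples above, the condition-number criterion stops at correlations $2/3$ and $3/11$. The idea of combining stationarity along the true sources with a scaling identity comes from the appendix of Wipf and Nagarajan (2007). Lemma 1 makes that argument exact for correlated sources.

Subspace methods, and the modified algorithms of Wipf et al. (2015), can succeed beyond our threshold, which is a property of the RVM cost itself. Likelihoods of linear covariance models are known to be multimodal in general (Sturmfels et al., 2019), while Toeplitz fitting behaves well when $S_y$ is close to the true Toeplitz covariance (Busbib & Wiesel, 2025). Theorem 4 shows that three sources suffice for failure at every array size.

Some limits remain. The sources are assumed to lie on the grid, and $\kappa$ is small on fine grids, so the bounds concern high SNR. We have not analyzed the convergence of particular algorithms. The best threshold for uniform linear arrays is determined only up to the factor of three.

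## Appendix A: Proof of Theorem 2

We may ignore column normalization, since restoring it only rescales $\gamma$ and the source powers.

First we find $G_0\succ0$ with

$$\mathrm{tr}(CG_0)=d_y,\qquad (G_0CG_0)_{ii}\le(G_0)_{ii}, \tag{8}$$

where the inequalities are strict if $\tau>d_y$.

If $C$ is nonsingular, let $D$ be diagonal with $D_{ii}^2=(C^{-1})_{ii}/C_{ii}$ and $D_{ii}>0$. The matrix $M=\frac12(C^{-1}+D)$ satisfies $(MCM)_{ii}=M_{ii}$ and $\mathrm{tr}(CM)=\tau$. Take $G_0=(d_y/\tau)M$.

If $C$ is singular, choose a null vector $w$ and an index $i$ with $w_i\ne0$. Take $G_0=tww^H+ae_ie_i^H+bI$, where $0<b<1/\mathrm{tr}\,C$ and $a>0$ is fixed by the trace condition. Where $w_l=0$, the required inequality is $b^2C_{ll}<b$, which holds. The other inequalities hold for large $t$, because $G_0CG_0$ does not depend on $t$.

Choose $\Phi_A$ with Gram matrix $G_0$, and put $Z=\Phi_AC\Phi_A^H-I$. This matrix is traceless, and it is nonzero because $d_s<d_y$. Any traceless Hermitian matrix has zero diagonal in some orthonormal basis, namely the discrete Fourier transform of an eigenbasis.

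*The case $\tau>d_y$.* Use such a basis for $Z$, and set $\Phi=[I,\Phi_A]$. Consider $\lambda=0$, $E=0$ and $\gamma=(\mathbf1,0)$. Here $\Sigma=I$, so the cost is smooth nearby.

On the face $\gamma_A=0$, the cost equals $\sum_l(\log\gamma_l+1/\gamma_l)$, which has a nondegenerate minimum at this point. The derivatives in the remaining coordinates are positive by (8). By the implicit function theorem, a strict local minimum with $\gamma_A=0$ persists under small changes of $\Phi_A$, $\lambda$ and $S_y$. A generic small change of $\Phi_A$ gives full spark.

*The case $\tau=d_y$.* Define

$$\mathcal Q=\{u:u^HZu=0\},\qquad \mathcal H=\{M=M^H:\mathrm{tr}(MZ)=0\}.$$

If $M\in\mathcal H$ is positive definite, then $M^{1/2}ZM^{1/2}$ has zero diagonal in some orthonormal basis $f_l$. Thus $M=\sum_lu_lu_l^H$ with $u_l=M^{1/2}f_l\in\mathcal Q$.

Apply this to the vertices of a small simplex around $I$ in $\mathcal H$. We obtain finitely many $u_l\in\mathcal Q$ whose outer products generate a cone containing $I$ in its interior relative to $\mathcal H$. This remains true after small moves of the $u_l$ within $\mathcal Q$.

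Since $Z$ is indefinite, $\mathcal Q$ is a smooth real hypersurface near a dense set of its points. No relatively open part of it is therefore covered by finitely many proper complex subspaces. Moving the $u_l$ one at a time, we can make $[u_1,u_2,\dots,\Phi_A]$ full spark.

Write $I=\sum_l\omega_lu_lu_l^H$ with $\omega\ge0$. For $\lambda<1$, the point $\gamma=((1-\lambda)\omega,0)$ has $\Sigma=I$. It is stationary by (8) and the definition of $\mathcal Q$. ∎

## Appendix B: Proof of Theorem 3

Constants may change from line to line, and $\lambda$ is small throughout.

*The error bound.* For the stationary points in the statement, this is Theorem 1. For a global minimum, take $s=d_s+1$. Order the entries as $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$, and let $Q=\mathrm{tr}(S_y\Sigma^{-1})$.

At $\gamma^*$, equation (5) gives $\|\Sigma^{-1/2}\Phi X\|_F^2\le d_s$, and $\|\Sigma^{-1/2}E\|_F^2\le d_y$. Hence

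$$\mathcal L(\gamma)\le\mathcal L(\gamma^*)\le(d_y-d_s)\log\lambda+K.$$

By identifiability, there is $c>0$ such that each $J\ne A$ with $|J|\le d_s$ admits a unit vector $w\perp\Phi_J$ with $\|w^HY\|^2\ge c$. By Cauchy–Schwarz,

$$Q\ge\frac{\|w^HY\|^2}{w^H\Sigma w}\ge\frac c{\lambda+\sum_{j\notin J}\gamma_j}. \tag{9}$$

Taking $J$ to index the $d_s-1$ largest entries gives $\lambda+\kappa\gamma_{(d_s)}\ge c\kappa/(d_xQ)$. For $l\le d_s+1$, the $l$-th largest eigenvalue of $\Sigma$ is at least $\lambda+\kappa\gamma_{(l)}$. Comparing with the upper bound on $\mathcal L$ yields

$$Q-d_s\log Q+\log\left(1+\kappa\gamma_{(d_s+1)}/\lambda\right)\le K.$$

Thus $Q\le K$ and $\gamma_{(d_s+1)}\le K\lambda$. By (9), the $d_s$ largest entries must be indexed by $A$. Lemma 2, with $T=A$ and $\xi^2=\lambda Q$, now gives $\mathrm{err}(\gamma)\le K\sqrt\lambda$.

*Inactive columns.* Fix $j\notin A$ and take $T=A\cup\{j\}$. The error bound shows that $\gamma_j$, $r$ and $\|V\|$ are $O(\lambda)$, and that $\Gamma_A^{-1}$ is bounded. By (5), $\Gamma_TG_T=I-VG_T$ and $G_TVG_T\preceq G_T$. Therefore

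$$\|\Gamma_AG_{Aj}\|^2\le\|VG_Te_j\|^2\le\|V\|\,G_{jj}.$$

Consequently

$$\|\phi_j^H\Sigma^{-1}\Phi X\|^2\le K\lambda G_{jj},\qquad G_{jj}\ge\frac1{\gamma_j+V_{jj}}\ge\frac1{K\lambda}. \tag{10}$$

*Part (i).* By (10),

$$\|\phi_j^H\Sigma^{-1}Y\|\le\left(\sqrt{K\lambda}+2^{-1/2}\right)\sqrt{G_{jj}}<\sqrt{G_{jj}}.$$

So $\gamma_j=0$ for $j\notin A$, while the error bound gives $\gamma_A>0$.

For vectors supported on $A$, take $T=A$, so that $V=\lambda(\Phi_A^H\Phi_A)^{-1}$ and $W=\Phi_A^\dagger$. By (3) and (5), the cost equals, up to a constant,

$$\log|\Gamma_A+V|+\mathrm{tr}\left[WS_yW^H(\Gamma_A+V)^{-1}\right].$$

Near $\gamma^*$, this converges with two derivatives to $\sum_i(\log\gamma_i+C_{ii}/\gamma_i)$, whose Hessian at $\gamma^*$ is positive definite. It is therefore strictly convex on a fixed neighborhood of $\gamma^*$, which proves uniqueness.

*Part (ii).* Put $B=\sum_{j\notin A}\gamma_j\phi_j\phi_j^H$. If $j\notin A$ and $\gamma_j>0$, then (3) and (10) give

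$$\phi_j^H\Sigma^{-1}B\Sigma^{-1}\phi_j\le G_{jj}-\lambda\|\Sigma^{-1}\phi_j\|^2=\|\phi_j^H\Sigma^{-1}\Phi X\|^2\le K\lambda G_{jj}.$$

Multiply by $\gamma_j$ and sum to get $\mathrm{tr}[(\Sigma^{-1}B)^2]\le K\lambda\,\mathrm{tr}(\Sigma^{-1}B)$. By Cauchy–Schwarz, $\mathrm{tr}(\Sigma^{-1}B)\le Kd_y\lambda$. The second bound in (10) then gives $\sum_{j\notin A}\gamma_j=O(\lambda^2)$.

Now take $T=A$. Since $R=\lambda(I+O(\lambda))$, the matrix $W$ is bounded and $V=\lambda(\Phi_A^H\Phi_A)^{-1}+O(\lambda^2)$. Also, $WS_yW^H=C+V-WBW^H$.

Equality holds in (3) on $A$. Multiplying it by $\gamma_i^2$ shows that

$$(I-VG_A)(C-\Gamma_A-WBW^H)(I-G_AV)$$

has zero diagonal. Hence

$$C_{ii}-\gamma_i=2\,\mathrm{Re}\,[VG_A(C-\Gamma_A)]_{ii}+O(\lambda^2).$$

This gives $\gamma_i=C_{ii}+O(\lambda)$, and so $G_A=\mathrm{diag}(1/C_{ii})+O(\lambda)$. Substituting back proves (7).

Finally, $\Sigma-S_{y^*}=\sum_{i\in A}(\gamma_i-C_{ii})\phi_i\phi_i^H+B$ with $0\preceq B\preceq K\lambda\cdot\lambda I$. This proves (6). ∎

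## Appendix C: Proof of Theorem 4

Let $N=d_y-1$. We first construct a nondegenerate local minimum over all positive definite Toeplitz matrices $\Sigma$, with $E=0$.

*Reduction to Hankel matrices.* For $z=e^{2i\alpha}$, the entries of $e^{-iN\alpha}a(z)$ form a basis of the homogeneous polynomials of degree $N$ in $(\cos\alpha,\sin\alpha)$. So one invertible matrix maps every $a(z)$ to a nonzero multiple of

$$b(x)=(1,x,\dots,x^N)^T,\quad x\in\mathbb R,\qquad\text{or}\qquad b(\infty)=(0,\dots,0,1)^T.$$

A real linear change of the two variables places the three sources at $0,1,\infty$. The resulting congruence maps Hermitian Toeplitz matrices onto real Hankel matrices. It changes the cost by a constant and $C$ by a diagonal congruence, which preserves $\tau$.

*Coordinates.* We use canonical moments (Dette & Studden, 1997). Interior moment sequences $(\mu_0,\dots,\mu_{2N-1})$ of measures on $[0,1]$ are parametrized diffeomorphically by $\mu_0>0$ and $p_1,\dots,p_{2N-1}\in(0,1)$. Put $q_l=1-p_l$, $\zeta_0=0$, $\zeta_1=p_1$ and $\zeta_l=q_{l-1}p_l$. The monic orthogonal polynomials satisfy

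$$P_{j+1}=(x-\zeta_{2j}-\zeta_{2j+1})P_j-\zeta_{2j-1}\zeta_{2j}P_{j-1},\qquad P_{-1}=0.$$

Their squared norms are $c_0=\mu_0$ and $c_j=\mu_0\zeta_1\cdots\zeta_{2j}$ for $1\le j<N$. Induction gives

$$P_j(1)=q_1q_2\cdots q_{2j-1},\qquad (-1)^jP_j(0)=p_1q_2p_3\cdots q_{2j-2}p_{2j-1}.$$

The last squared norm $c_N>0$ is a free coordinate replacing $\mu_{2N}$. These coordinates cover an open set of positive definite Hankel matrices. The determinant is $\prod_jc_j$. The inverse is $\sum_j\pi_j\pi_j^T/c_j$, where $\pi_j$ is the coefficient vector of $P_j$.

*The sources.* For $y,\Delta>0$ to be chosen, define $C$ by

$$f^TCf=(f_1-(-1)^Nyf_3)^2+(f_2-yf_3)^2+\Delta f_3^2.$$

With $u_0=|P_N(0)|$ and $u_1=P_N(1)$, the cost is

$$\sum_{j<N}\left[\log c_j+\frac{P_j(0)^2+P_j(1)^2}{c_j}\right]+\log c_N+\frac{\Delta+(u_0-y)^2+(u_1-y)^2}{c_N}.$$

The minimum over $c_N$ is nondegenerate. It leaves $1+F+\Psi$, where $F$ is the first sum minus $N\log(u_0u_1)$, and

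$$\Psi=\log\left[\Delta+(u_0-y)^2+(u_1-y)^2\right]+N\log(u_0u_1).$$

Introduce the variables

$$x_0=\log\mu_0,\quad x_l=\log(p_l/q_l),\quad w_j=x_0+x_2+\dots+x_{2j},\quad o_j=x_1+x_3+\dots+x_{2j-1}.$$

With the conventions $o_0=0$ and $e^{-w_{-1}}=0$, substitution gives

$$F=\sum_{j=0}^{N-1}\left[w_j+2(e^{-w_{j-1}}+e^{-w_j})\cosh o_j\right]-\sum_{i=1}^Ni\log(p_{2i-1}q_{2i-1})-\sum_{i=1}^{N-1}(2i+1)\log q_{2i}.$$

Every term is convex in the $x_l$. The logarithmic terms and $2e^{-x_0}$ make the Hessian positive definite. The terms $w_j+2e^{-w_j}$ and $-\log(p_{2i-1}q_{2i-1})$ make $F$ coercive. So $F$ has a unique minimum, which is nondegenerate and does not depend on $y$ or $\Delta$.

Negating all odd coordinates preserves $F$, so they vanish at this minimum. There $u_0=u_1=:u$. Choose

$$y=u\left(1+\frac1{3N}\right),\qquad \Delta=4(y-u)^2.$$

As a function of $(u_0,u_1)$, $\Psi$ then has zero gradient at $(u,u)$, and its Hessian there is

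$$\frac{N^2}{u^2}\left[\left(3-\frac1N\right)I-\mathbf1\mathbf1^T\right]\succ0.$$

Hence $F+\Psi$, and with it the full cost, has a nondegenerate local minimum. Call the corresponding Toeplitz matrix $\Sigma_0$.

*The value of $\tau$.* Inverting $C$ gives $v_1=v_2=1+y^2/\Delta$ and $v_3=1+2y^2/\Delta$, where $y^2/\Delta=(3N+1)^2/4$. Since $N\ge3$,

$$\tau\le3+\left(\frac12+\frac1{2\sqrt2}\right)(3N+1)<3(N+1)=3d_y.$$

*Noise and grids.* For small $\sigma$, the implicit function theorem gives a Toeplitz local minimum $\Sigma_E$ near $\Sigma_0$.

By Carathéodory's theorem, every positive semidefinite Toeplitz matrix is a finite nonnegative combination of matrices $a(z)a(z)^H$. Apply this to the vertices of a small simplex around $\Sigma_0$. It follows that the cone generated by any sufficiently fine grid contains a fixed neighborhood of $\Sigma_0$.

For small $\lambda$ and $\sigma$, we can therefore write $\Sigma_E-\lambda I=\Phi\Gamma\Phi^H$ with $\gamma\ge0$. This $\gamma$ is a local minimum of $\mathcal L$, and $\Sigma_E\succeq\frac12\Sigma_0$. ∎
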